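# Convexifying preference sets in vector optimization: a universal change of variables and its regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unified approach to vector optimization, preferences are given by a set $S\subseteq\mathbb R^m$ satisfying a free-disposal condition with respect to a convex cone with nonempty interior. We ask for which $S$ the associated nonlinear scalarizing functions become quasiconvex, for all reference points, after a homeomorphic change of variables. We prove that this happens for every $S$ and that, once the cone is fixed, one homeomorphism of $\mathbb R^m$ serves for all of them: it turns every monotone function into a quasiconvex one. It can be chosen so that the level sets of the scalarizing functions become $C^\infty$ hypersurfaces or, alternatively, so as to be locally Hölder with any prescribed exponent below $1/2$. For two criteria we obtain a dichotomy. If the closure of $S$ is a union of discs of a fixed radius, a quadratic change of variables suffices. Otherwise, every homeomorphism which works for $S$ is nowhere $1/2$-Hölder and, on some open set, works for all the preference sets of a suitable pointed cone.

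**Key words.** vector optimization, free-disposal set, nonlinear scalarization, quasiconvexity, convexification, Lipschitz graph

**Mathematics subject classification 2020.** 90C29, 90C26, 26B25, 52A20

## 1 Introduction

Ideal, efficient and weakly efficient solutions of a vector problem can all be defined by requiring the differences $f(x)-f(\bar x)$ to lie in a suitable set $S$. Flores-Bazán and Hernández [7] developed this point of view for any $S$ satisfying a free-disposal condition; see also [1]. They scalarized the resulting problem by a family of nonlinear functions of the type studied in [8], one for each reference point.

The scalar problems are most useful when they are quasiconvex. By [7, Proposition 6.11], this holds for all reference points exactly when $f$ pulls every translate of the closed complement of $S$ back to a convex set. For weak efficiency and a closed ordering cone one recovers cone-quasiconvexity, which has been characterized in several ways [2, 9, 13]. These results fix $S$ and describe $f$. It is natural to reverse the roles: *which sets $S$ admit a homeomorphism $f$ with this property?*

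The complement of $S$ need not be convex. For instance, if $S=\{y\in\mathbb R^2:\exp(-y_1)+\exp(-y_2)\le2\}$, the substitution $y_i=-\log x_i$ of geometric programming describes every translate of $S$ by a linear inequality. On the other hand, the set $S=\mathbb R^2_+$ of ideal minima has a corner, which translations carry to every point of the plane. All these corners would have to be removed at once.

We show that this can be done, in every finite dimension, by a homeomorphism which depends on the ordering cone but not on $S$ (Theorem 4.1). The main step is a result of independent interest: a single homeomorphism transforms all graphs of $1$-Lipschitz functions into $C^\infty$ graphs, with uniform bounds on the derivatives of each order (Theorem 3.3). For two criteria we also determine how regular the change of variables can be for each individual $S$. Either a quadratic map works, or the attainable Hölder exponents are exactly those below $1/2$ (Corollary 5.7). For three or more criteria, we classify only the sets which admit a change of variables that is smooth and nondegenerate at some point (Proposition 2.3).

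Two lines of earlier work are close to ours. In monotone optimization, strictly monotone functions are made convex by explicit substitutions; see [16] for twice differentiable functions and [15] for a nonsmooth class. There the substitution is adjusted to the function, and regularity is assumed. We obtain quasiconvexity for all monotone functions simultaneously, with no regularity at all. The second line starts with Mas-Colell's example [14] of distinct convex preferences having the same demand. More recently, it has been observed that the normal cones of a quasiconvex function need not determine its sublevel sets; see [4, Theorem A and Remark 1.4], where an example of Crouzeix, Eberhard and Ralph is also credited. We obtain $m$ quasiconvex functions which have the same normal cones and yet form a global coordinate system of $\mathbb R^m$.

Our construction owes two ideas to classical examples. The repeated insertion of thin lenses between tangent curves appears in the planar differential equations of Lavrentieff [12] and Hartman [10], for which uniqueness fails at every point. Collapsing cells at successive scales appears in Kaufman's singular map [11].

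Section 2 formulates the question and settles the smooth case. Section 3 contains the construction for Lipschitz graphs, and Section 4 applies it to vector optimization. The bicriteria dichotomy is proved in Section 5.

## 2 Preliminaries and formulation of the question

Throughout, $Y=\mathbb R^m$ with $m=n+1\ge2$, $P\subsetneq Y$ is a convex cone with nonempty interior, and $e\in\operatorname{int}P$. We write $\mathcal C(A)$ for the complement of $A$, and $\operatorname{epi}\varphi$, $\operatorname{hyp}\varphi$ for the epigraph and hypograph of $\varphi$. As in [7], preference sets are subject to the following condition.

**Assumption (A):** $S\subsetneq Y$, $0\in\partial S$ and $S+\operatorname{int}P\subseteq S$.

Given $f:K\to Y$, we denote by $E_S(K)$ the solution set of

$$(\mathcal P)\qquad\text{find }\bar x\in K\text{ such that }f(x)-f(\bar x)\in S\quad\forall\,x\in K,\ x\ne\bar x.$$

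This problem is scalarized in [7] by the functions $\xi_{a-\mathcal C(-S)}\circ f$, $a\in Y$, where

$$\xi_A(y)\doteq\inf\{t\in\mathbb R:\ y\in te+A-P\}.$$

Observe that $a-\mathcal C(-S)=a+\mathcal C(S)$.

We fix linear coordinates $y=(u,t)\in\mathbb R^n\times\mathbb R$ in which $e=(0,1)$. After rescaling $u$, the cone $L\doteq\{(u,t):t\ge|u|\}$ satisfies $L\setminus\{0\}\subseteq\operatorname{int}P$. Here $|\cdot|$ is the Euclidean norm. A *lower set* is a set $A$ such that $\emptyset\ne A\ne Y$ and $A-\operatorname{int}P\subseteq A$.

**Lemma 2.1.** *For every lower set $A$ there is a $1$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ such that*

$$\{(u,t):t<\varphi(u)\}\subseteq A\subseteq\operatorname{hyp}\varphi,\qquad \xi_A(u,t)=t-\varphi(u).$$

*Proof.* Put $\varphi(u)\doteq\sup\{t:(u,t)\in A\}$. If $(u,t)\in A$ and $t'<t-|u-u'|$, then $(u',t')\in A$. Since $\emptyset\ne A\ne Y$, it follows that $\varphi$ is finite and $1$-Lipschitz, and that the inclusions hold. The set $A-P$ satisfies the same inclusions, because $A-se\subseteq A-P\subseteq\operatorname{cl}A$ for all $s>0$. This gives the formula for $\xi_A$. □

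Under (A), $\mathcal C(S)$ is a lower set. Its function $\varphi$ will be called the *profile* of $S$; thus $\operatorname{cl}S=\operatorname{epi}\varphi$.

**Definition 2.2.** *Let $K\subseteq\mathbb R^m$ be nonempty, open and convex, and let $f:K\to Y$. We say that*

(a) *$f$ convexifies $S$ if $\xi_{a-\mathcal C(-S)}\circ f$ is quasiconvex on $K$ for every $a\in Y$;*

(b) *$f$ is a chart if it is a homeomorphism onto an open subset of $Y$.*

By Lemma 2.1, $f$ convexifies $S$ if and only if $f^{-1}(a+\operatorname{hyp}\varphi)$ is convex for all $a\in Y$. This is the $(\operatorname{cl}\mathcal C(-S))$-quasiconvexity of [7].

Smooth changes of variables are governed by the next condition.

**Condition (B):** $\operatorname{cl}S$ is a union of closed balls having the same positive radius.

**Proposition 2.3.** *Let $S$ satisfy* (A) *and have profile $\varphi$. Then* (a)–(d) *are equivalent:*

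(a) *$S$ satisfies* (B);

(b) *$\varphi-c|\cdot|^2$ is concave for some $c>0$;*

(c) *for some $c>0$, the map $(x,z)\mapsto(x,z+c|x|^2)$ on $\mathbb R^n\times\mathbb R$ convexifies $S$;*

(d) *some map $f$ convexifying $S$ has, at some point $x_0$, an expansion $f(x_0+h)=f(x_0)+Th+O(|h|^2)$ with $T$ linear and invertible.*

*Proof.* A continuous, locally midpoint concave function is concave. Hence (b) holds whenever there are $c,h_0>0$ such that

$$\varphi(u+h)+\varphi(u-h)-2\varphi(u)\le2c|h|^2\qquad\forall\,u,\ \forall\,|h|\le h_0.\tag{1}$$

(a) $\Rightarrow$ (b): Each point $y$ of the graph belongs to a ball of radius $R$ contained in $\operatorname{epi}\varphi$. The ball misses $y-\operatorname{int}L$, so $y$ is on its boundary and its tangent hyperplane there has slope at most $1$. Comparing $\varphi$ with the lower hemisphere gives (1), with constants depending only on $R$.

(b) $\Rightarrow$ (a): Each point of $\operatorname{epi}\varphi$ belongs to a translate of $\operatorname{epi}(c|\cdot|^2)$ contained in $\operatorname{epi}\varphi$. This solid paraboloid is a union of balls of radius $1/(2c)$.

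(b) $\Rightarrow$ (c): The preimage of $(u_0,t_0)+\operatorname{hyp}\varphi$ is the hypograph of the concave function $t_0+\varphi(x-u_0)-c|x|^2$.

(c) $\Rightarrow$ (d) is clear.

(d) $\Rightarrow$ (b): Put $y_\pm=(u\pm h,\varphi(u\pm h))$, $v=(y_+-y_-)/2$ and $a=f(x_0)-(y_++y_-)/2$. Since $|v|\le\sqrt2|h|$, we have $f(x_0\pm T^{-1}v)-a=y_\pm+O(|h|^2)$, uniformly in $u$. So $\xi_{a-\mathcal C(-S)}\circ f$ is $O(|h|^2)$ at $x_0\pm T^{-1}v$. Its value at $x_0$ is half the left side of (1), and quasiconvexity yields (1). □

**Remark 2.4.** For efficiency, weak efficiency and the two kinds of strict efficiency in [7], one has $\operatorname{cl}\mathcal C(S)=-\operatorname{cl}P$, and the identity convexifies $S$. For ideal minima, $S=P$, condition (B) fails unless $\operatorname{cl}P$ is a half-space.

## 3 A homeomorphism which smooths all Lipschitz graphs

Our homeomorphism will be a limit of diffeomorphisms of the form

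$$(x,H(x,t))\longmapsto(U(x,t),t).$$

Such a map pulls the horizontal hyperplanes back to the graphs of the functions $H(\cdot,t)$. Other Lipschitz graphs are pulled back to graphs crossing these at angles controlled by $\partial_tH\,\|D_xU\|$. We reduce this product by reducing, at each point, one of its two factors.

**Definition 3.1.** *Let $\ell,\varepsilon>0$. A pair of $C^\infty$ maps $H:\mathbb R^n\times\mathbb R\to\mathbb R$, $U:\mathbb R^n\times\mathbb R\to\mathbb R^n$ is $(\ell,\varepsilon)$-admissible if every $U(\cdot,t)$ is a diffeomorphism of $\mathbb R^n$ and $w\doteq\partial_tH$ satisfies*

$$\inf w>0,\qquad|\nabla_xw|\le\frac{w}{8\ell},\qquad w\,\|D_xU\|\le\varepsilon.$$

The second condition implies

$$w(x,t)\le2w(x',t)\qquad\text{if }|x-x'|\le4\ell.\tag{2}$$

For $r\ge1$ we set $M_r(H)\doteq\sup|\partial_h^rH(x,t)|$. Here $\partial_h$ is the derivative in $x$ along $h$, and the supremum is over all $(x,t)$ and all unit vectors $h$.

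**Lemma 3.2.** *There are constants $C_0\ge2$, depending only on $n$, and $C_r$, depending only on $n$ and $r\ge1$, with the following property. Let $(H,U)$ be $(\ell,\varepsilon)$-admissible, $\eta>0$ and $0<\kappa\le1/8$. Then there is a pair $(\tilde H,\tilde U)$ which is $(\tilde\ell,C_0\kappa\varepsilon)$-admissible whenever $0<\tilde\ell\le\ell/(C_0\log^2\kappa)$, and such that*

(a) *$|\tilde H-H|\le2\eta$ and $\tilde w\doteq\partial_t\tilde H\ge\kappa w/4$;*

(b) *$M_r(\tilde H)\le M_r(H)+C_r\theta\,\big(M_r(H)+\eta(\theta\ell)^{-r}\big)$ for all $r\ge1$ and $\theta\in\,]0,1]$;*

(c) *$\tilde U(x,t)=U(V(x,t),t)$, where $|V(x,t)-x|\le2\ell$ and $\|D_xV\|\le C_0$;*

(d) *$\sup|\partial_t\tilde U|\le\sup|\partial_tU|+C_0\varepsilon\ell/\eta$.*

*Proof.* The letter $C$ denotes constants depending only on $n$.

*Step 1: a partition of unity.* Let $(x_j)_{j\ge1}$ enumerate the lattice $(\ell/\sqrt n)\mathbb Z^n$. Every point is within $\ell/2$ of some $x_j$. Call $i\ne j$ *neighbours* if $|x_i-x_j|\le4\ell$. Each index has at most $N=N(n)$ neighbours.

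Let $b(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$ and $b(x)=0$ otherwise, and put

$$\rho_j(x)\doteq\frac{b((x-x_j)/\ell)}{\sum_ib((x-x_i)/\ell)}.$$

The denominator is at least $\exp(-4/3)$, so the derivatives of order $r$ of $\rho_j$ are bounded by $C_r\ell^{-r}$. Since $s\log^2s$ is increasing on $]0,1/8]$, we have $|\nabla b|\le2b\log^2b\le2(b+\kappa)\log^2\kappa$. Therefore

$$|\nabla\rho_j|\le C\ell^{-1}(\rho_j+\kappa)\log^2\kappa.\tag{3}$$

*Step 2: disjoint intervals.* The functions $\zeta_j(t)\doteq H(x_j,t)/\eta$ are increasing diffeomorphisms of $\mathbb R$. By (2), $\zeta_i'\le2\zeta_j'$ for neighbours. Let $\gamma=1/(9N+2)$. We choose intervals

$$[c_{jk},c_{jk}+\gamma]\subseteq\,]k,k+1[,\qquad k\in\mathbb Z,$$

so that the sets $I_{jk}\doteq\zeta_j^{-1}([c_{jk},c_{jk}+\gamma])$ satisfy $I_{ik'}\cap I_{jk}=\emptyset$ whenever $i$ and $j$ are neighbours.

This is done by induction on $j$. Fix $k$. For a neighbour $i<j$, the interval $\zeta_i\circ\zeta_j^{-1}([k,k+1])$ has length at most $2$. Hence at most three of the intervals $\zeta_j(I_{ik'})$ meet $[k,k+1]$, and each has length at most $2\gamma$. Removing them from $]k,k+1[$, for all such $i$, leaves at most $3N+1$ open intervals of total length at least $1-6N\gamma=(3N+2)\gamma$. One of these is longer than $\gamma$, as required.

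*Step 3: definition of $\tilde H$.* Fix a smooth $\mu\ge0$ with integral $1$ and support in $]1/3,2/3[$. Define $s_j$ by

$$s_j(0)=0,\qquad s_j'(\zeta)=\kappa+\frac{1-\kappa}{\gamma}\sum_k\mu\Big(\frac{\zeta-c_{jk}}\gamma\Big).$$

This increasing function fixes the integers, so $|s_j(\zeta)-\zeta|\le1$. Put

$$d_j\doteq s_j'\circ\zeta_j,\qquad\sigma_j\doteq\zeta_j^{-1}\circ s_j\circ\zeta_j,\qquad\tilde H(x,t)\doteq\sum_j\rho_j(x)H(x,\sigma_j(t)).$$

Notice that $\kappa\le d_j\le C$.

Let $\Delta_j(x,t)\doteq H(x,\sigma_j(t))-H(x,t)$. Then $|\Delta_j(x_j,t)|\le\eta$. Integrating (2) between $t$ and $\sigma_j(t)$, we obtain $|\Delta_j(x,t)|\le2\eta$ for $|x-x_j|\le2\ell$. Moreover, $\tilde w=\sum_j\rho_jw_j$, where

$$w_j(x,t)\doteq w(x,\sigma_j(t))\,\sigma_j'(t)=\frac{w(x,\sigma_j(t))}{w(x_j,\sigma_j(t))}\,d_j(t)\,w(x_j,t).$$

By (2),

$$d_jw/4\le w_j\le4d_jw\qquad\text{if }|x-x_j|\le\ell.\tag{4}$$

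These estimates prove (a). We also have $|\nabla_xw_j|\le w_j/(8\ell)$. Thus (3), (4) and (a) give

$$|\nabla_x\tilde w|\le\frac{\tilde w}{8\ell}+\frac{C\log^2\kappa}{\ell}(\tilde w+\kappa w)\le\frac{C\log^2\kappa}{\ell}\,\tilde w.$$

For $C_0$ large, this is the second admissibility condition.

To prove (b), use Leibniz' rule and $\sum_j\rho_j=1$:

$$\partial_h^r\tilde H=\sum_j\rho_j\,(\partial_h^rH)(x,\sigma_j(t))+\sum_{i=0}^{r-1}\binom ri\sum_j\partial_h^{r-i}\rho_j\ \partial_h^i\Delta_j.$$

The first sum is bounded by $M_r(H)$. For $F\in C^r[0,d]$ and $i<r$, Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give

$$|F^{(i)}(0)|\le C_rd^{\,r-i}\big(d^{-r}\sup|F|+\sup|F^{(r)}|\big).$$

Apply this with $d=\theta\ell$ to $F(s)=\Delta_j(x+sh,t)$, where $|x-x_j|\le\ell$. Each term of the second sum is then bounded by a constant times $\theta^{r-i}\big(\eta(\theta\ell)^{-r}+M_r(H)\big)$, and (b) follows.

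*Step 4: definition of $\tilde U$.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $]0,1[$ and equal to $1$ on $[1/3,2/3]$. Put $\chi_j(t)\doteq\sum_k\chi((\zeta_j(t)-c_{jk})/\gamma)$. Then

$$|\chi_j'(t)|\le Cw(x_j,t)/\eta,\qquad d_j(t)>\kappa\ \Longrightarrow\ \chi_j(t)=1.\tag{5}$$

Let $\omega$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty[$. Define

$$V(x,t)\doteq x-(1-\kappa)\sum_j\chi_j(t)\,\omega(|x-x_j|/\ell)\,(x-x_j),\qquad\tilde U(x,t)\doteq U(V(x,t),t).$$

For fixed $t$, consider the closed balls of radius $2\ell$ about those $x_j$ for which $t\in\bigcup_kI_{jk}$. They are pairwise disjoint by Step 2. Outside them, $V(x,t)=x$ and $\partial_tV=0$. Each of them is mapped onto itself by the radial map

$$\varrho\longmapsto\varrho\,\big(1-(1-\kappa)\chi_j(t)\,\omega(\varrho/\ell)\big),$$

which is linear near $0$ and has derivative in $[\kappa,C]$. Hence $V(\cdot,t)$ is a diffeomorphism and (c) holds. From (2) and (5) we obtain $|\partial_tV|\le C\ell\,w(V,t)/\eta$. Since $w(V,t)\|D_xU(V,t)\|\le\varepsilon$, this proves (d).

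*Step 5: the product.* We claim that $\tilde w\,\|D_xV\|\le C\kappa w$ at every $(x,t)$. If $d_j(t)=\kappa$ for all $j$ with $|x-x_j|<\ell$, then $\tilde w\le4\kappa w$ by (4), while $\|D_xV\|\le C$. Otherwise, (5) gives $\chi_j(t)=1$ for one such $j$. Then $D_xV=\kappa\,\mathrm{Id}$, while $\tilde w\le Cw$. This proves the claim. Using (2) once more,

$$\tilde w\,\|D_x\tilde U\|\le2C\kappa\,w(V,t)\,\|D_xU(V,t)\|\le C_0\kappa\varepsilon.\qquad\square$$

We now iterate the lemma.

**Theorem 3.3.** (a) *There is a homeomorphism $G$ of $\mathbb R^n\times\mathbb R$ such that, for every $1$-Lipschitz $\varphi:\mathbb R^n\to\mathbb R$,*

$$G^{-1}(\operatorname{hyp}\varphi)=\operatorname{hyp}\psi\tag{6}$$

*for some $\psi\in C^\infty(\mathbb R^n)$. For each $r\ge1$, the derivatives of order $r$ of $\psi$ are bounded independently of $\varphi$.*

(b) *For every $\alpha\in\,]0,1/2[$ there is a locally $\alpha$-Hölder homeomorphism $G$ such that* (6) *holds for every $1$-Lipschitz $\varphi$, with $\psi\in C^{1,1}$ and the Lipschitz constant of $\nabla\psi$ bounded independently of $\varphi$.*

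*Proof.* Below, $r$ ranges over all positive integers in case (a), and over $\{1,2\}$ in case (b). Constants do not depend on $k$ or $\varphi$.

*Step 1: parameters.* In case (a) take

$$\kappa_k=100^{-k-1},\qquad\ell_0=1,\qquad\ell_{k+1}=\ell_k/(C_0\log^2\kappa_k).$$

In case (b) fix $\beta$ with $\alpha/(1-\alpha)<\beta<1$. Take $\kappa_k=\kappa$ and $\ell_k=\kappa^{\beta k}$, where $\kappa\le1/100$ is so small that

$$C_0\kappa^\beta\log^2\kappa\le1,\qquad8C_0\kappa^{1-\beta}\le1,\qquad8C_0\kappa^\beta\le\kappa^{\alpha(1+\beta)}.\tag{7}$$

In both cases put

$$\varepsilon_0=1,\qquad\varepsilon_{k+1}=C_0\kappa_k\varepsilon_k,\qquad\eta_k=2^{k+2}C_0\varepsilon_k\ell_k.$$

Then $\ell_{k+1}\le\ell_k/(16C_0)$ and $\eta_{k+1}\le\eta_k/2$. Furthermore, there are constants $Q_r$ such that

$$\eta_k\le Q_r(2^{-k}\ell_{k+1})^r.\tag{8}$$

In case (a) this holds because $\log(1/\eta_k)$ grows like $k^2$, whereas $\log(1/\ell_k)=O(k\log k)$. In case (b) it follows from the second inequality in (7).

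Start from $H_0(x,t)=t$, $U_0(x,t)=x$, and apply Lemma 3.2 successively with $\eta_k,\kappa_k$. We obtain $(\ell_k,\varepsilon_k)$-admissible pairs $(H_k,U_k)$ and maps $V_k$ such that

$$|\partial_tU_k|\le\tfrac12,\qquad\|D_xU_k\|\le C_0^k,\qquad\partial_tH_k\ge(4C_0)^{-k}\varepsilon_k.\tag{9}$$

Part (b) of the lemma with $\theta=2^{-k}$, together with (8), gives

$$M_r(H_{k+1})+Q_r\le(1+C_r2^{-k})\big(M_r(H_k)+Q_r\big).$$

Consequently $M_r\doteq\sup_kM_r(H_k)$ is finite.

*Step 2: the limit map.* Let $t_k(x,\cdot)$ be the inverse of $H_k(x,\cdot)$, and define the diffeomorphism

$$G_k(x,z)\doteq\big(U_k(x,t_k(x,z)),\,t_k(x,z)\big).$$

By Lemma 3.2 and (9), we have $|U_{k+1}-U_k|\le2C_0^k\ell_k$ and

$$|t_{k+1}-t_k|\le\frac{2\eta_k}{\inf\partial_tH_k}\le8C_0(8C_0)^k\ell_k.$$

Since $|\partial_tU_k|\le1/2$, the maps $G_k$ converge uniformly to a continuous map $G$, and

$$|G-G_k|\le C(8C_0)^k\ell_k.\tag{10}$$

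On the other hand, $G_k^{-1}(u,t)=(x^k,H_k(x^k,t))$, where $U_k(x^k,t)=u$. As $x^k=V_k(x^{k+1},t)$, we get

$$|G_{k+1}^{-1}-G_k^{-1}|\le2(1+M_1)\ell_k+2\eta_k.$$

So the inverses also converge uniformly to a continuous map. The two limits are inverse to each other, and $G$ is a homeomorphism.

In case (b), (9) and $M_1<+\infty$ show that $G_k$ has Lipschitz constant at most $C(4/\kappa)^k$. Given two points at distance $d\in\,]0,1]$, choose $k$ with $\kappa^{(1+\beta)(k+1)}<d\le\kappa^{(1+\beta)k}$. By (10) and (7), their images under $G$ are at distance at most

$$C(8C_0\kappa^\beta)^k+C(4\kappa^\beta)^k\le C'd^\alpha.$$

*Step 3: the graphs.* Let $\varphi$ be $1$-Lipschitz. By (9), the map $t\mapsto\varphi(U_k(x,t))$ is $1/2$-Lipschitz. It has a unique fixed point $\tau_k(x)$, and $t\le\varphi(U_k(x,t))$ if and only if $t\le\tau_k(x)$. Hence

$$G_k^{-1}(\operatorname{hyp}\varphi)=\operatorname{hyp}\psi_k,\qquad\psi_k(x)\doteq H_k(x,\tau_k(x)).$$

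The fixed point equation gives

$$|\tau_k(x'')-\tau_k(x')|\le2\,|U_k(x'',\tau_k(x'))-U_k(x',\tau_k(x'))|.$$

Thus $\tau_k$ is continuous, and its pointwise Lipschitz constant at $x'$ is at most $2\varepsilon_k/\partial_tH_k(x',\tau_k(x'))$. Fix $x$. By (2), the function $x'\mapsto H_k(x,\tau_k(x'))$ has pointwise Lipschitz constant at most $4\varepsilon_k$ throughout the ball $|x'-x|\le4\ell_k$. It follows that

$$|H_k(x,\tau_k(x'))-\psi_k(x)|\le8\varepsilon_k\ell_k\le\eta_k\qquad\text{if }|x-x'|\le2\ell_k.\tag{11}$$

For $x'=V_k(x,\tau_{k+1}(x))$, uniqueness of the fixed point gives $\tau_{k+1}(x)=\tau_k(x')$. So (11) and Lemma 3.2(a) imply $|\psi_{k+1}-\psi_k|\le3\eta_k$. Therefore $\psi_k$ converges uniformly to a continuous $\psi$, with $|\psi-\psi_k|\le6\eta_k$.

If $y\in\operatorname{hyp}\varphi$, then $G_k^{-1}(y)\in\operatorname{hyp}\psi_k$ for all $k$, whence $G^{-1}(y)\in\operatorname{hyp}\psi$. Conversely, if $z<\psi(x)$, then $G_k(x,z)\in\operatorname{hyp}\varphi$ for large $k$, whence $G(x,z)\in\operatorname{hyp}\varphi$. By continuity this also holds for $z=\psi(x)$, and (6) is proved.

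*Step 4: regularity.* By (11),

$$|\psi(x)-H_k(x,\tau_k(x'))|\le7\eta_k\qquad\text{if }|x-x'|\le2\ell_k.$$

Let $h$ be a unit vector and $0<rs\le1$. Choose $k$ with $\ell_{k+1}<rs\le\ell_k$. Comparing $\psi$ with $H_k(\cdot,\tau_k(x'))$ and using (8), we obtain

$$\Big|\sum_{i=0}^r(-1)^{r-i}\binom ri\psi(x'+ish)\Big|\le M_rs^r+7\cdot2^r\eta_k\le\big(M_r+7(2r)^rQ_r\big)s^r.$$

Dividing by $s^r$ and letting $s\downarrow0$ shows that the distribution $\partial_h^r\psi$ is a bounded function, with a bound independent of $h$ and $\varphi$. By polarization, the same holds for every partial derivative of order $r$. This proves both assertions. □

## 4 Universal convexification

The question raised in the introduction can now be answered.

**Theorem 4.1.** *Let $P\subsetneq Y=\mathbb R^m$ be a convex cone with nonempty interior. There is a homeomorphism $f:\mathbb R^m\to Y$ such that, for every lower set $A$, the set $f^{-1}(A)$ is convex and its closure is the hypograph of a strongly concave function. In particular, $f$ convexifies every $S$ satisfying* (A). *In addition, either one of the following may be required:*

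(a) *all these strongly concave functions are of class $C^\infty$;*

(b) *they are of class $C^{1,1}$, and $f$ is locally $\alpha$-Hölder for a prescribed $\alpha\in\,]0,1/2[$.*

*Proof.* Take $G$ from the corresponding part of Theorem 3.3. Let $c>0$ be a common Lipschitz constant for the gradients $\nabla\psi$, and put $f(x,z)\doteq G(x,z+c|x|^2)$. For every $1$-Lipschitz $\varphi$,

$$f^{-1}(\operatorname{hyp}\varphi)=\operatorname{hyp}(\psi-c|\cdot|^2),\tag{12}$$

and $\psi-c|\cdot|^2$ is strongly concave. By Lemma 2.1, $f^{-1}(A)$ lies between such a strictly convex set and its interior. It is therefore convex. □

In the next result, $x$ denotes a point of $\mathbb R^m$.

**Corollary 4.2.** *The map $f$ just constructed has the following properties.*

(a) *If $g:Y\to\mathbb R$ satisfies $g(y)\le g(y')$ whenever $y'-y\in\operatorname{int}P$, then $g\circ f$ is quasiconvex.*

(b) *If $x_1\ne x_2$, then $f(\,]x_1,x_2[\,)\subseteq\{f(x_1),f(x_2)\}-\operatorname{int}P$.*

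(c) *Every nonempty compact convex set $K\subseteq\mathbb R^m$ contains a point $\bar x$ such that $E_S(K)=\{\bar x\}$ for all $S$ satisfying* (A).

(d) *There is a continuous unit vector field $\nu$ such that $\nu(x)$ is the outer normal to $f^{-1}(A)$ at $x$ whenever $A$ is a lower set and $f(x)\in\partial A$.*

*Proof.* (a): Each sublevel set of $g$ is empty, is $Y$, or is a lower set.

(b): The right-hand side is an open lower set whose closure contains $f(x_1)$ and $f(x_2)$. Use the strict convexity of the sets in (12).

(c): Put $K_x\doteq\{x'\in K:f(x')\in f(x)-L\}$ for $x\in K$. The set $\{f(x_1),f(x_2)\}-L$ is the hypograph of a $1$-Lipschitz function. By (12), the compact sets $K_{x_1}$ and $K_{x_2}$ cover $[x_1,x_2]$. They therefore have a common point $x_3$, and $K_{x_3}\subseteq K_{x_1}\cap K_{x_2}$. By compactness, all the sets $K_x$ have a common point $\bar x$. Since $f$ is injective,

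$$f(x)-f(\bar x)\in L\setminus\{0\}\subseteq\operatorname{int}P\qquad\forall\,x\in K\setminus\{\bar x\}.$$

Under (A), $0\in\operatorname{cl}S$ gives $\operatorname{int}P\subseteq S$, and $0\notin\operatorname{int}S$ gives $S\cap(-\operatorname{int}P)=\emptyset$. Hence $E_S(K)=\{\bar x\}$.

(d): Let $\nu(x)$ be the outer unit normal to $f^{-1}(f(x)-\operatorname{int}P)$ at $x$. If $f(x)\in\partial A$, this set is contained in $f^{-1}(A)$. Both sets are convex with $C^1$ boundaries through $x$, so their normals agree. If $x_k\to x$, each point of $f(x)-\operatorname{int}P$ eventually belongs to $f(x_k)-\operatorname{int}P$. Thus every cluster point of $\nu(x_k)$ is an outer normal at $x$, and equals $\nu(x)$. □

**Remark 4.3.** (i) By (b), $f$ is properly quasiconvex in the sense of Ferro [5]. For $P=\mathbb R^m_+$, its components form a quasiconvex family in the sense of [6], since the union of any two of their sublevel sets is convex. By (d) they have the same normal cones, although together they separate all points of $\mathbb R^m$.

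(ii) If $\operatorname{cl}P$ is not a half-space, $C^\infty$ cannot be replaced by real analytic in Theorem 4.1(a). Indeed, take two nonparallel half-spaces $A,A'$ which are lower sets. The boundaries of $A$ and $A\cap A'$ are different, but share a relatively open piece.

(iii) The theorem concerns preference sets. The same change of variables need not preserve the convexity of a given feasible set.

## 5 The bicriteria case

In this section $m=2$. We show that, when (B) fails, every convexifying chart has the roughness and, locally, the universality of the maps in Section 4.

Until Theorem 5.6, $S$ satisfies (A), its profile $\varphi$ is not concave, and $f:K\to Y$ is a chart convexifying $S$. We allow ourselves to shrink $K$ and to make affine changes of variables in the domain.

### 5.1 Three families of concave curves

**Lemma 5.1.** *After shrinking $K$, there are $p_1<p_2<p_3$ in $[-1,1]$, with $2p_2=p_1+p_3$, such that $f^{-1}(\Pi)$ is convex for every half-plane $\Pi=\{(u,t):t\le p_iu+b\}$.*

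*Proof.* Since $\varphi$ is not concave, it has two consecutive chords with increasing slopes. Choose the $p_i$ strictly between these slopes. Then $\varphi(u)-p_iu$ has a local minimum at some $u_i$. Hence there is $h_0>0$ such that

$$\varphi(u_i+h)\ge\varphi(u_i)+p_ih\qquad\text{for }|h|\le h_0,\ i=1,2,3.$$

Shrink $K$ so that $f(K)$ has diameter at most $h_0$. If $(u,t)\in f(K)\setminus\Pi$, the set

$$(u,p_iu+b)-(u_i,\varphi(u_i))+\operatorname{hyp}\varphi$$

contains $\Pi\cap f(K)$ but not $(u,t)$. So $f^{-1}(\Pi)$ is an intersection of convex sets. □

These half-planes and the translates of $\operatorname{hyp}\varphi$ will be called *test sets*.

**Lemma 5.2.** *In suitable affine coordinates $(x,z)$ there are an open rectangle $Q=I\times J\subseteq K$, an open disc $\Omega\subseteq f(Q)$ and $M>0$ such that the following holds. If the boundary of a test set $A$ meets $\Omega$, there is a concave $M$-Lipschitz function $\psi_A:I\to J$ with*

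$$Q\cap f^{-1}(A)=Q\cap\operatorname{hyp}\psi_A.$$

*Moreover, writing $f^{-1}=(X,Z)$, the function $X$ increases strictly with $u$ along every arc of $\partial A$ contained in $\Omega$.*

*Proof.* Since $f(K)$ is open, we can choose the coordinates so that $(0,0),(0,-1)\in K$ and $f(0,-1)\in f(0,0)-\operatorname{int}L$. For small $\varrho\in\,]0,1[$, the set $K$ contains $[-\varrho,\varrho]\times[-1,\varrho]$, and $f$ maps $\Sigma\doteq[-\varrho,\varrho]\times\{-1\}$ into $f(0,0)-\operatorname{int}L$. Put

$$\delta=\varrho^2/10,\qquad I=\,]-\delta,\delta[,\qquad J=\,]-\varrho,\varrho[,\qquad M=4/\varrho.$$

Choose a disc $\Omega\subseteq f(I\times I)$ about $f(0,0)$ such that $f(\Sigma)\subseteq y-L$ for all $y\in\Omega$.

Let $y\in\partial A\cap\Omega$ and $(x_1,z_1)=f^{-1}(y)$. The set $F=f^{-1}(A)$ is convex and closed in $K$. It contains $\Sigma$ and has $(x_1,z_1)$ as a boundary point. Any line supporting $F$ at a point of $Q$ leaves $\Sigma$ below it, and so has slope in $[-M,M]$. Also, $F$ contains the triangle spanned by $\Sigma$ and $(x_1,z_1)$. Therefore the upper boundary function $\psi_A$ of $F$ satisfies $|\psi_A(x)-z_1|\le M|x-x_1|$ on $I$, and in particular $|\psi_A|\le\delta+2M\delta<\varrho$. This proves the first assertion.

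An arc of $\partial A\cap\Omega$ is mapped injectively into the graph of $\psi_A$, so $X$ is strictly monotone along it. Replacing $x$ by $-x$ if necessary, we may assume that $f$ preserves orientation. Both hypographs lie to the right of their boundaries when these are traversed with increasing abscissa. Hence $X$ increases with $u$. □

For $y\in\Omega$, let $\psi_{i,y}$ be the function associated with the half-plane of slope $p_i$ having $y$ on its boundary. Let $\Theta_i(y)\subseteq[-M,M]$ be its superdifferential at $X(y)$.

*The map $\Theta_i$ has closed graph.* Indeed, let $y_k\to y$ and $\Theta_i(y_k)\ni\theta_k\to\theta$. A point of $Q$ strictly below the graph of $\psi_{i,y}$ is mapped into the corresponding open half-plane. For large $k$ it therefore lies below the graph of $\psi_{i,y_k}$, and hence below the line of slope $\theta_k$ through $f^{-1}(y_k)$. Passing to the limit gives $\theta\in\Theta_i(y)$.

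Call $y$ *regular* if each $\Theta_i(y)$ is a singleton $\{\theta_i(y)\}$. A concave function has at most countably many corners, so almost every $y\in\Omega$ is regular by Fubini's theorem. At a regular point we have $\theta_1\le\theta_2\le\theta_3$, because the right half of the line of slope $p_i$ through $y$ lies below the line of slope $p_{i+1}$ through $y$. Finally, the sets

$$\Gamma_i\doteq\{y\in\Omega:\Theta_i(y)\cap\Theta_{i+1}(y)\ne\emptyset\},\qquad i=1,2,$$

are closed in $\Omega$.

### 5.2 The transversal case

Put $v_1=(1,p_1)$, $v_3=(1,p_3)$ and $v_2=v_1+v_3$, so that $v_i$ has slope $p_i$. The next lemma provides a substitute for the derivative of $f^{-1}$.

**Lemma 5.3.** *Let $y\in\Omega\setminus(\Gamma_1\cup\Gamma_2)$ be regular. Write $\theta_2=\lambda\theta_1+(1-\lambda)\theta_3$ with $0<\lambda<1$, and define a linear map $T_y$ by*

$$T_yv_1=\lambda(1,\theta_1),\qquad T_yv_3=(1-\lambda)(1,\theta_3).$$

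*Then $\det T_y>0$ and, locally uniformly in $v$,*

$$g_r(v)\doteq\frac{f^{-1}(y+rv)-f^{-1}(y)}{X(y+rv_2)-X(y)}\longrightarrow T_yv\qquad\text{as }r\downarrow0.$$

*Proof.* The sign of the determinant follows from $p_1<p_3$ and $\theta_1<\theta_3$. Fix an integer $N\ge1$ and triangulate the plane with vertices $N^{-1}(\mathbb Zv_1+\mathbb Zv_3)$ and edge vectors $v_i/N$.

In a fixed triangle, let $d_i$ be the increment of $g_r$ along the edge $v_i/N$. Then $d_2=d_1+d_3$, and all three vectors have positive first component. The slope of $d_i$ is that of a chord of a concave function, so it lies between supergradients at the endpoints. By the closed graph property it tends to $\theta_i$. If $a$ is the first component of $d_2$, it follows that $d_i/a\to T_yv_i$ for $i=1,2,3$.

Hence the ratio of the numbers $a$ of two adjacent triangles tends to $1$, and the same is then true for any two triangles. The first components of the $N$ increments from $0$ to $v_2$ add up to $1$, so each $a$ tends to $1/N$. Thus $g_r\to T_y$ at every vertex, for every $N$.

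By Lemma 5.2, the functions $MX\pm Z$ are nondecreasing along $v_1$ and $v_3$. For coordinatewise monotone functions, convergence on these grids to a continuous limit implies locally uniform convergence. □

**Proposition 5.4.** *If $\Gamma_1\cup\Gamma_2\ne\Omega$, then $S$ satisfies* (B).

*Proof.* Let $\Omega_1\doteq\Omega\setminus(\Gamma_1\cup\Gamma_2)$, a nonempty open set, and put $\gamma(u)\doteq(u,\varphi(u))$. Suppose that $q=\varphi'(u)$ exists and that $y\in\Omega_1$ is regular. Let $A=y-\gamma(u)+\operatorname{hyp}\varphi$. By Lemma 5.3,

$$g_r\Big(\frac{\gamma(u+r)-\gamma(u)}r\Big)\longrightarrow T_y(1,q)\doteq(a,b).$$

The vectors on the left are positive multiples of chords of $\psi_A$ going to the right from $X(y)$. Hence $|b|\le Ma$, and $a>0$ because $T_y$ is invertible. The right derivative of $\psi_A$ at $X(y)$ is therefore

$$\vartheta(y,q)\doteq b/a\in[-M,M].$$

For two values $q<q'$ of $\varphi'$, with corresponding first components $a,a'$, we have

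$$\vartheta(y,q')-\vartheta(y,q)=\frac{\det T_y}{aa'}(q'-q)\ge\delta(y)(q'-q),\qquad\delta(y)\doteq\frac{\det T_y}{2\|T_y\|^2}>0.\tag{13}$$

These functions of $y$ are bounded and continuous on the set of regular points of $\Omega_1$.

Fix a smooth $\chi\ge0$, not identically zero, with compact support in $\Omega_1$. Let $u<u'$ be differentiability points of $\varphi$ with $q=\varphi'(u)<q'=\varphi'(u')$. Suppose that $\sqrt2(u'-u)$ is smaller than the distance from $\operatorname{supp}\chi$ to $\partial\Omega_1$, and put $v=\gamma(u')-\gamma(u)$.

For $y\in\operatorname{supp}\chi$, the arc of $\partial A$ from $y$ to $y+v$ lies in $\Omega_1$. For almost every such $y$ both endpoints are regular, and the concavity of $\psi_A$ gives $\vartheta(y+v,q')\le\vartheta(y,q)$. Combining this with (13) and integrating,

$$\begin{aligned}(q'-q)\int\chi\delta&\le\int\chi(y)\,\big[\vartheta(y,q')-\vartheta(y+v,q')\big]\,dy\\&=\int_{\Omega_1}\big[\chi(y)-\chi(y-v)\big]\,\vartheta(y,q')\,dy\ \le\ M|v|\int|\nabla\chi|.\end{aligned}$$

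Thus there is $c>0$ such that $\varphi'(u')-\varphi'(u)\le2c(u'-u)$ for all sufficiently close differentiability points $u<u'$; the inequality is trivial when $q'\le q$. Since $\varphi$ is Lipschitz, $\varphi(u)-cu^2$ is concave. Proposition 2.3 gives (B). □

### 5.3 The tangential case

We use the following known fact [3]: a real function on an open rectangle of $\mathbb R^2$ which is nondecreasing in each variable is Fréchet differentiable almost everywhere.

**Proposition 5.5.** *Suppose that $\Gamma_i$ has nonempty interior, and let $P'\doteq\{(u,t):t\ge p_iu,\ t\ge p_{i+1}u\}$. Then*

(a) *on some nonempty open convex $K'\subseteq K$, the map $f$ convexifies every set satisfying* (A) *with respect to $P'$;*

(b) *$f$ is not locally $1/2$-Hölder on $K$.*

*Proof.* (a): Choose an open square $K'=I'\times J'\subseteq f^{-1}(\operatorname{int}\Gamma_i)$ so small that every $M$-Lipschitz graph over $I'$ which meets $K'$ lies in $f^{-1}(\Gamma_i)$. Let $\Pi,\Pi'$ be test half-planes with slopes in $\{p_i,p_{i+1}\}$. We claim that $K'\cap f^{-1}(\Pi\cup\Pi')$ is convex.

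This is clear if the slopes agree, or if one of the boundaries misses $f(K')$. Otherwise, $\psi_\Pi$ and $\psi_{\Pi'}$ have a common supergradient at every point of $I'$ where they coincide. Their maximum is then a continuous function which is locally supported from above by an affine function at every point of $I'$. Such a function is concave, and the claim follows.

Let $x_1,x_2\in K'$. Any point outside $\{f(x_1),f(x_2)\}-P'$ lies outside some union $\Pi\cup\Pi'$ containing $f(x_1)$ and $f(x_2)$. By the claim,

$$f([x_1,x_2])\subseteq\{f(x_1),f(x_2)\}-P'.$$

So every closed lower set for $P'$ has convex preimage in $K'$, which proves (a).

(b): Work in an open parallelogram contained in $\Gamma_i$, with coordinates along $v_i$ and $v_{i+1}$. Select $\theta(y)\in\Theta_i(y)\cap\Theta_{i+1}(y)$. The functions $X$ and $-\theta$ are nondecreasing in both coordinates, so they have a common point of differentiability, which we take as the origin. After a translation and a shear $(x,z)\mapsto(x,z-\theta(0)x)$ in the domain, we may assume that $X(0)=Z(0)=\theta(0)=0$. Let the linear forms $X^*,\theta^*$ be the differentials of $X,\theta$ at $0$.

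If $y,y'$ lie on the same coordinate line, concavity gives

$$\big|Z(y')-Z(y)-\theta(y)\,(X(y')-X(y))\big|\le|\theta(y')-\theta(y)|\,|X(y')-X(y)|.\tag{14}$$

Let $\Lambda$ be a path from $0$ to a vector $v$, made of two coordinate segments. Divide each segment of $r\Lambda$ into $N$ equal parts, add the inequalities (14), and divide by $r^2$. As $r\downarrow0$, the sum of the right-hand sides tends to a quantity of order $1/N$. Letting $N\to\infty$, we obtain

$$\lim_{r\downarrow0}\frac{Z(rv)}{r^2}=\int_\Lambda\theta^*\,dX^*.$$

The left side does not depend on the order of the two segments. By Green's formula, $X^*$ and $\theta^*$ are linearly dependent. The integral therefore equals $\frac12\theta^*(v)X^*(v)$, and there is $v\ne0$ with $X^*(v)=\theta^*(v)=0$. For this $v$,

$$X(rv)=o(r),\qquad\theta(rv)=o(r),\qquad Z(rv)=o(r^2).$$

Choose $j\in\{i,i+1\}$ such that the linear form $\pi(u,t)=t-p_ju$ does not vanish at $v$. Replacing $v$ by $-v$ if necessary, assume that $\pi(v)>0$. Then $z_r\doteq\psi_{j,rv}(0)$ satisfies

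$$0<z_r\le Z(rv)-\theta(rv)X(rv)=o(r^2).$$

However, $\pi\big(f(0,z_r)-f(0,0)\big)=r\,\pi(v)$. Hence $f$ is not $1/2$-Hölder near $(0,0)$. □

### 5.4 The dichotomy

Combining the two cases gives the main result of this section.

**Theorem 5.6.** *Let $m=2$, let $S$ satisfy* (A) *but not* (B), *and let $f:K\to Y$ be a chart convexifying $S$. For every nonempty open set $O\subseteq K$:*

(a) *there are a nonempty open convex set $K'\subseteq O$ and a closed pointed convex cone $P'$ with nonempty interior such that $f|_{K'}$ convexifies every set satisfying* (A) *with respect to $P'$;*

(b) *$f$ is not $1/2$-Hölder on $O$.*

*Proof.* Restrict $f$ to a disc in $O$. By Proposition 2.3 the profile of $S$ is not concave, so the preceding results apply. Proposition 5.4 gives $\Gamma_1\cup\Gamma_2=\Omega$. One of these two relatively closed sets has nonempty interior, and we apply Proposition 5.5. □

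**Corollary 5.7.** *Let $m=2$ and let $S$ satisfy* (A). *If* (B) *holds, then $S$ is convexified by a quadratic diffeomorphism of the plane. If* (B) *fails and $\alpha\in\,]0,1]$, then $S$ is convexified by a locally $\alpha$-Hölder chart if and only if $\alpha<1/2$.*

*Proof.* Use Proposition 2.3, Theorem 4.1(b) and Theorem 5.6(b). □

The next example shows that the loss of regularity is abrupt.

**Example 5.8.** Let $P=\{(u,t):t\ge|u|/2\}$ and, for $0<\beta\le1$, put

$$\varphi_\beta(u)=\frac12\int_0^{|u|}\min\{s^\beta,1\}\,ds,\qquad S_\beta=\operatorname{epi}\varphi_\beta.$$

Each $S_\beta$ satisfies (A) and has a boundary of class $C^{1,\beta}$. Condition (B) holds only for $\beta=1$, and then $(x,z)\mapsto(x,z+x^2/4)$ convexifies $S_\beta$. For every $\beta<1$, however close to $1$, the attainable Hölder exponents are exactly those below $1/2$, just as for the set $S=P$ of ideal minima.

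**Remark 5.9.** We have not proved an analogue of Theorem 5.6 for $m\ge3$. A nonconcave profile of several variables may be saddle-shaped, and then the argument of Lemma 5.1 is not available. In those dimensions, the necessity of (B) is established only under the hypothesis of Proposition 2.3(d).
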